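# A Short Proof of the Worst-Case Loss Bounds for Exponentiated Gradient

Claude

*Autonomous unpublished manuscript*

We give a short proof of the square loss bounds of Kivinen and Warmuth for the on-line algorithms EG and EG$^\pm$, with the original learning rates and constants. We add one square to the relative entropy and regard the sum as a function of the length of the update. The initial slope of this function is determined by the error of the algorithm, and its curvature is bounded in terms of the learning rate. A single application of Taylor's theorem then gives the bound for a trial in its final form. No result beyond elementary calculus is quoted. The same function gives the bounds for gradient descent and for the unnormalized algorithm EGU, where one paragraph replaces the appendix of the original paper.

## 1. INTRODUCTION

In on-line linear prediction, an algorithm is shown vectors $\mathbf x_1,\mathbf x_2,\dots$ one at a time. It must guess a number $y_t$ attached to each, and it pays the square of its error. The aim is to pay little more than a good fixed weight vector $\mathbf u$ would, however the data are generated. Kivinen and Warmuth (1997) introduced for this problem the *exponentiated gradient* algorithm EG and its signed version EG$^\pm$. Their main result, Theorems 5.10 and 5.11 of that paper, bounds the total loss of these algorithms. In particular, if $\|\mathbf x_t\|_\infty\le X$, $\|\mathbf u\|_1\le U$, and $\mathbf u$ has loss at most $K$ on an $N$-dimensional sequence $S$, then a suitably tuned EG$^\pm$ satisfies

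$$\mathrm{Loss}(\mathrm{EG}^\pm,S)\le \mathrm{Loss}(\mathbf u,S)+2UX\sqrt{2K\ln 2N}+2U^2X^2\ln 2N .$$

The original proof replaces an exponential by a chord, quotes an inequality for the logarithm, and optimizes three auxiliary quantities in turn. Later work placed the algorithms in more general frameworks (Cesa-Bianchi, 1999; Cesa-Bianchi and Lugosi, 2006). The short analysis now in common use linearizes the loss and applies a bound for exponential weights (Gerchinovitz and Yu, 2014; van der Hoeven *et al.*, 2018), but linearizing loses the original constants. Kivinen *et al.* (2006) and Azizan and Hassibi (2019) bound the related filtering error $\sum_t(\mathbf u\cdot\mathbf x_t-\hat y_t)^2$, where $\hat y_t$ is the prediction. Their method rests on strong convexity, which for the relative entropy is Pinsker's inequality. The shortest route to the exact constants that we know from standard tools combines an identity for the change in relative entropy, Hoeffding's (1963) lemma, and a completion of the square.

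Our proof replaces these three steps by one calculation, about as long as the usual proof of Hoeffding's lemma alone. Its ingredients have earlier sources. Absorbing noise into one extra coordinate per example is a device from the analysis of the Perceptron (Klasner and Simon, 1995; Freund and Schapire, 1999). Warmuth and Jagota (1998) differentiate distance measures along continuous updates. Recognizing a second derivative as a variance is the standard way to prove Hoeffding's lemma (see Rigollet and Hütter, 2023, Lemma 1.8). In the noise-free case our function is, up to a constant, the one minimized in a Bregman projection (see Gower *et al.*, 2023, Proposition 2.3). In general its decrease can be read as an increase of a dual objective, as in the framework of Shalev-Shwartz and Singer (2007). Our contribution is the combination of these ideas into a direct proof of the exact bounds, which we have not seen elsewhere.

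Sections 2 and 3 fix the notation and the algorithms. The main result is proved in Subsection 4.2, and Subsection 4.3 reuses the argument for two other algorithms. Section 5 compares the proof with the earlier ones.

## 2. PRELIMINARIES

A *trial sequence* is a list $S=((\mathbf x_1,y_1),\dots,(\mathbf x_\ell,y_\ell))$ with $\mathbf x_t\in\mathbf R^N$ and $y_t\in\mathbf R$. For an algorithm $A$ with predictions $\hat y_t$, and for a vector $\mathbf u$, we write

$$\mathrm{Loss}(A,S)=\sum_{t=1}^{\ell}(y_t-\hat y_t)^2,\qquad \mathrm{Loss}(\mathbf u,S)=\sum_{t=1}^{\ell}(y_t-\mathbf u\cdot\mathbf x_t)^2 .$$

The *relative entropy* of two probability vectors, and its unnormalized version for nonnegative vectors, are

$$d_{\rm re}(\mathbf u,\mathbf w)=\sum_i u_i\ln\frac{u_i}{w_i},\qquad d_{\rm reu}(\mathbf u,\mathbf w)=\sum_i\Big(w_i-u_i+u_i\ln\frac{u_i}{w_i}\Big),$$

where $u_i\ln(u_i/w_i)$ is read as $0$ if $u_i=0$. The two agree on probability vectors. Since $\ln r<r-1$ for $r\neq1$, both are nonnegative and vanish only for $\mathbf u=\mathbf w$.

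Our bounds are trivial if the relative entropy between $\mathbf u$ and the start vector $\mathbf s$ is infinite. Otherwise a coordinate with $s_i=0$ has $u_i=0$, keeps weight zero under multiplicative updates, and can be deleted. We therefore assume that the multiplicative algorithms have positive weights.

## 3. THE ALGORITHMS

Each algorithm has a start vector $\mathbf w_1=\mathbf s$ and a learning rate $\eta$. We describe its update at trial $t$ by a curve $\mathbf w(a)$, $a\in\mathbf R$, with

$$\mathbf w(0)=\mathbf w_t,\qquad \mathbf w_{t+1}=\mathbf w\big(\eta(y_t-\hat y_t)\big).$$

The algorithm $\mathrm{EG}(\mathbf s,\eta)$ starts from a probability vector, predicts $\hat y_t=\mathbf w_t\cdot\mathbf x_t$, and uses the curve

$$w_i(a)=\frac{w_{t,i}\,e^{2ax_{t,i}}}{\sum_j w_{t,j}\,e^{2ax_{t,j}}}. \tag{3.1}$$

For $U>0$ and a probability vector $\mathbf s=(\mathbf s^+,\mathbf s^-)$ with $2N$ components, $\mathrm{EG}^\pm(U,\mathbf s,\eta)$ is $\mathrm{EG}(\mathbf s,\eta)$ run on the instances $\mathbf x_t'=(U\mathbf x_t,-U\mathbf x_t)$. The weights $(\mathbf w_t^+,\mathbf w_t^-)$ of Kivinen and Warmuth are $U$ times the weights of this run.

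Two more algorithms appear in Subsection 4.3. Gradient descent, $\mathrm{GD}(\mathbf s,\eta)$, predicts $\hat y_t=\mathbf w_t\cdot\mathbf x_t$ and uses $\mathbf w(a)=\mathbf w_t+2a\mathbf x_t$. The unnormalized algorithm $\mathrm{EGU}(\mathbf s,Y,\eta)$ predicts $\hat y_t=\min\{\mathbf w_t\cdot\mathbf x_t,Y\}$ and uses $w_i(a)=w_{t,i}e^{2ax_{t,i}}$.

## 4. WORST-CASE UPPER BOUNDS

### 4.1. Basic Method

We write the learning rate as $\eta=1/(H+\sigma)$. Here $H>0$ depends on the range of the data, and $\sigma\ge0$ is an allowance for noise. Given a distance measure $d$ and a comparison vector $\mathbf u$, our goal for a single trial is

$$\eta(y_t-\hat y_t)^2-\sigma z_t^2\le d(\mathbf u,\mathbf w_t)-d(\mathbf u,\mathbf w_{t+1})\quad\text{whenever}\quad y_t=\mathbf u\cdot\mathbf x_t+\sigma z_t. \tag{4.1}$$

Think of $\sigma$ as an extra input that is present only at trial $t$. The comparison vector gives it weight $z_t$ and thereby predicts perfectly. The algorithm gives it weight $0$, and moves this weight to $a$ as it moves the others to $\mathbf w(a)$. Counting the extra weight in the distance leads to the function

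$$F(a)=d(\mathbf u,\mathbf w(a))+\sigma(z_t-a)^2. \tag{4.2}$$

The proofs use only this definition, and not the interpretation.

### 4.2. Worst-Case Loss Bounds for EG and EG$^\pm$

We begin with one trial.

**LEMMA 4.1.** *Let $\mathbf u$ be a probability vector, let $R>0$ satisfy $\max_i x_{t,i}-\min_i x_{t,i}\le R$, and let $\sigma\ge0$. Then $\mathrm{EG}(\mathbf s,\eta)$ with $\eta=1/(R^2/2+\sigma)$ satisfies* (4.1) *for $d=d_{\rm re}$.*

*Proof.* We drop the subscript $t$ from the data and put $p=y-\hat y$ and $m(a)=\mathbf w(a)\cdot\mathbf x$. By (3.1), $w_i'(a)=2w_i(a)(x_i-m(a))$. Hence

$$F'(a)=2\big(m(a)-\mathbf u\cdot\mathbf x\big)-2\sigma(z-a)=2\big(m(a)+\sigma a-y\big), \tag{4.3}$$

$$F''(a)=4\sum_i w_i(a)\,x_i\,(x_i-m(a))+2\sigma .$$

The last sum is the variance of the numbers $x_i$ under $\mathbf w(a)$. It is at most their mean squared distance from the midpoint of their range, and so at most $R^2/4$. Thus $F'(0)=-2p$ and $F''\le 2/\eta$, and Taylor's theorem gives

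$$d_{\rm re}(\mathbf u,\mathbf w_{t+1})\le F(\eta p)\le F(0)-2\eta p^2+\eta p^2=d_{\rm re}(\mathbf u,\mathbf w_t)+\sigma z^2-\eta p^2. \qquad ∎$$

It remains to add over the trials and choose $\sigma$. This step is the same for every algorithm.

**LEMMA 4.2.** *Suppose $A$ satisfies* (4.1) *at every trial, with $d\ge0$ and $\eta=1/(H+\sigma)$. If $\sigma>0$, then*

$$\mathrm{Loss}(A,S)\le(H+\sigma)\Big(d(\mathbf u,\mathbf s)+\frac{\mathrm{Loss}(\mathbf u,S)}{\sigma}\Big). \tag{4.4}$$

*If $\mathrm{Loss}(\mathbf u,S)\le K$, $d(\mathbf u,\mathbf s)\le D$, and $\sigma=\sqrt{HK/D}$, where $K\ge0$ and $D>0$, then*

$$\mathrm{Loss}(A,S)\le\mathrm{Loss}(\mathbf u,S)+2\sqrt{HKD}+H\,d(\mathbf u,\mathbf s). \tag{4.5}$$

*Proof.* Adding (4.1) over $t$ with $z_t=(y_t-\mathbf u\cdot\mathbf x_t)/\sigma$ gives (4.4). For (4.5) with $K>0$, multiply out (4.4) and note that $\sigma d(\mathbf u,\mathbf s)$ and $H\,\mathrm{Loss}(\mathbf u,S)/\sigma$ are each at most $\sqrt{HKD}$. For $K=0$, add (4.1) with $z_t=0$. ∎

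We can now read off Theorems 5.10 and 5.11 of Kivinen and Warmuth (1997).

**THEOREM 4.3.** *Let $\mathbf s$ and $\mathbf u$ be probability vectors, and let $R>0$ satisfy $\max_i x_{t,i}-\min_i x_{t,i}\le R$ for all $t$. For $\eta=2/(3R^2)$,*

$$\mathrm{Loss}(\mathrm{EG}(\mathbf s,\eta),S)\le\tfrac32\big(\mathrm{Loss}(\mathbf u,S)+R^2d_{\rm re}(\mathbf u,\mathbf s)\big).$$

*If $\mathrm{Loss}(\mathbf u,S)\le K$ and $d_{\rm re}(\mathbf u,\mathbf s)\le D$, with $K$ and $D$ not both zero, then for $\eta=2\sqrt D/(R\sqrt{2K}+R^2\sqrt D)$,*

$$\mathrm{Loss}(\mathrm{EG}(\mathbf s,\eta),S)\le\mathrm{Loss}(\mathbf u,S)+R\sqrt{2KD}+\tfrac12R^2d_{\rm re}(\mathbf u,\mathbf s).$$

*Proof.* By Lemma 4.1 we may apply Lemma 4.2 with $H=R^2/2$. The first bound is (4.4) with $\sigma=R^2$, and the second is (4.5). In the remaining case $D=0$ we have $\mathbf u=\mathbf s$ and $\eta=0$, so the two losses are equal. ∎

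A *norm $U$ representation* of $\mathbf u\in\mathbf R^N$ is a nonnegative vector $\mathbf u'\in\mathbf R^{2N}$ with sum $U$ and $u_i'-u_{N+i}'=u_i$ for all $i$. Every $\mathbf u$ with $\|\mathbf u\|_1\le U$ has one: list its positive and negative parts and add $(U-\|\mathbf u\|_1)/(2N)$ to each entry.

**THEOREM 4.4.** *Let $U,X>0$, and assume $\|\mathbf x_t\|_\infty\le X$ for all $t$. Let $\mathbf u'$ be any norm $U$ representation of $\mathbf u$, and $\mathbf s$ any probability vector with $2N$ components. For $\eta=1/(3U^2X^2)$,*

$$\mathrm{Loss}(\mathrm{EG}^\pm(U,\mathbf s,\eta),S)\le3\big(\mathrm{Loss}(\mathbf u,S)+U^2X^2d_{\rm re}(\mathbf u'/U,\mathbf s)\big).$$

*If $\mathrm{Loss}(\mathbf u,S)\le K$ and $d_{\rm re}(\mathbf u'/U,\mathbf s)\le D$ with $D>0$, then for $\eta=\sqrt D/(UX\sqrt{2K}+2U^2X^2\sqrt D)$,*

$$\mathrm{Loss}(\mathrm{EG}^\pm(U,\mathbf s,\eta),S)\le\mathrm{Loss}(\mathbf u,S)+2UX\sqrt{2KD}+2U^2X^2d_{\rm re}(\mathbf u'/U,\mathbf s).$$

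*Proof.* The components of $\mathbf x_t'$ lie in $[-UX,UX]$, and $(\mathbf u'/U)\cdot\mathbf x_t'=\mathbf u\cdot\mathbf x_t$. Hence the lemmas apply to the probability vector $\mathbf u'/U$ with $R=2UX$ and $H=2U^2X^2$. The first bound is (4.4) with $\sigma=U^2X^2$, and the second is (4.5). ∎

For uniform $\mathbf s$ we may take $D=\ln 2N$, which gives the bound of Section 1. The intermediate results of Kivinen and Warmuth are also recovered: their Lemma 5.8 follows from Lemma 4.1 with $\sigma=1/b$, and their Lemma 5.9 is (4.4) with $\sigma=R^2/c$.

Two misprints matter when comparing statements. First, the middle term of their (5.22) lacks the factor $R$ in our copy. Theorem 4.3 has the bound and learning rates that their proof yields and that their Theorem 7.2 repeats. Second, their introductory summary (1.4) drops a factor $\sqrt2$ from the middle term of their Theorem 5.11, and is false in that form. For $N=U=X=u=1$ and the single trial $(1,1+\sqrt K)$, the loss from the uniform start is $K+2\sqrt K+1$. For large $K$ this exceeds $K+2\sqrt{K\ln2}+2\ln2$.

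### 4.3. Worst-Case Loss Bounds for GD and EGU

The main result is now proved. The same function $F$ also handles the other two algorithms.

**LEMMA 4.5.** *Let $X,Y>0$, $\sigma\ge0$, and $\eta=1/(H+\sigma)$. Then* (4.1) *holds*

(i) *for* GD, *with $d(\mathbf u,\mathbf w)=\frac12\|\mathbf u-\mathbf w\|_2^2$ and $H=2X^2$, if $\|\mathbf x_t\|_2\le X$;*

(ii) *for* EGU, *with $d=d_{\rm reu}$ and $H=2XY$, if $\mathbf x_t\in[0,X]^N$, $y_t\in[0,Y]$, and $\mathbf s,\mathbf u\in[0,\infty)^N$.*

*Proof.* Define $p$ and $m$ as in Lemma 4.1. In both cases the derivative of $d(\mathbf u,\mathbf w(a))$ is $2(m(a)-\mathbf u\cdot\mathbf x)$, so (4.3) holds. As before, it suffices to show $F(\eta p)\le F(0)-\eta p^2$. For GD this is Taylor's theorem, since $F'(0)=-2p$ and $F''=4\|\mathbf x\|_2^2+2\sigma\le2/\eta$.

For EGU, $m'(a)=2\sum_iw_i(a)x_i^2$ lies between $0$ and $2Xm(a)$. Thus $m$ is nondecreasing, with slope at most $H$ wherever $m\le Y$. The clipped prediction $c(a)=\min\{m(a),Y\}$ therefore satisfies $|c(a)-\hat y|\le H|a|$. If $\eta p\le a\le0$, then $m(a)\ge c(a)\ge\hat y+Ha$, so $F'(a)\ge2(a/\eta-p)$. If $0\le a<\eta p$, then $c(a)\le\hat y+Ha<y\le Y$ because $H\eta\le1$. In that case $m(a)=c(a)$, so $F'(a)\le2(a/\eta-p)$. For either sign of $p$ we obtain

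$$F(\eta p)-F(0)\le\int_0^{\eta p}2(a/\eta-p)\,da=-\eta p^2. \qquad ∎$$

Lemma 4.2 now gives Theorems 5.3 and 5.16 of Kivinen and Warmuth (1997). For GD, use (4.4) with $\sigma=2X^2$ and (4.5) with $D=U^2/2$, where $U>0$ bounds $\|\mathbf u-\mathbf s\|_2$. For EGU, use (4.4) with $\sigma=XY$ and (4.5) as it stands.

## 5. COMPARISON OF THE PROOFS

Write $p=y_t-\hat y_t$ and $q=y_t-\mathbf u\cdot\mathbf x_t$, and let $\sigma>0$. The standard route mentioned in Section 1, which is also a streamlined form of the original proof, reads

$$\begin{aligned}
d_{\rm re}(\mathbf u,\mathbf w_t)-d_{\rm re}(\mathbf u,\mathbf w_{t+1})
&=2\eta p\,\mathbf u\cdot\mathbf x_t-\ln\sum_iw_{t,i}e^{2\eta px_{t,i}}\\
&\ge2\eta p(p-q)-\eta^2p^2R^2/2\\
&=\eta p^2+\sigma(\eta p)^2-2\eta pq\\
&\ge\eta p^2-q^2/\sigma .
\end{aligned}$$

The first inequality is Hoeffding's lemma. A self-contained version must add its proof, which takes two derivatives, the variance bound, and Taylor's theorem. Lemma 4.1 consists of those steps only. Because they are applied to $F$, the displayed chain is not needed: the comparison vector cancels in (4.3), and no cross term $pq$ arises. The learning rate is also explained, since $a=\eta p$ minimizes the Taylor bound $F(0)-2pa+a^2/\eta$.

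The more common treatment of the cross term is the linearization $2p(p-q)\ge p^2-q^2$, but this does not prove the theorem. It gives

$$(1-\eta R^2/2)\,\mathrm{Loss}(\mathrm{EG}(\mathbf s,\eta),S)\le\mathrm{Loss}(\mathbf u,S)+d_{\rm re}(\mathbf u,\mathbf s)/\eta .$$

On noise-free data the best resulting bound is $2R^2d_{\rm re}(\mathbf u,\mathbf s)$, four times that of Theorem 4.3.

Our saving lies in the steps around the variance estimate. The estimate itself is the classical one, and something of its strength is unavoidable. Indeed, apply Theorem 4.3 with $K=0$ and $R=2$ to the single trial with $x_i=\operatorname{sign}(u_i-s_i)$ and $y=\mathbf u\cdot\mathbf x$. The result is

$$\|\mathbf u-\mathbf s\|_1^2\le2\,d_{\rm re}(\mathbf u,\mathbf s),$$

which is Pinsker's inequality with its optimal constant. Every self-contained proof of the theorem therefore also proves that inequality.

## 6. CONCLUSIONS

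The loss bounds for EG and EG$^\pm$ follow from two facts about one function of one variable: $F'(0)=-2(y_t-\hat y_t)$ and $F''\le2/\eta$. The argument needs no quoted inequality, no maximization over the prediction of the comparison vector, and no limit in the noise-free case. The bounds for GD, EG, EG$^\pm$, and EGU are all instances of (4.4) and (4.5), with $H$ equal to $2X^2$, $R^2/2$, $2U^2X^2$, and $2XY$, respectively.
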